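\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rk}[thm]{Remark}
\newtheorem{algo}[thm]{Algorithm}

\newcommand{\EE}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\NN}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Kk}{\mathcal K}
\newcommand{\Mm}{\mathcal M}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Qq}{\mathcal Q}
\newcommand{\Rr}{\mathcal R}
\newcommand{\Yy}{\mathcal Y}
\newcommand{\wj}{\widehat\jmath}

\begin{document}

\title[The price of the dimension jump]{The exact price of calibrating a local bandwidth by the dimension jump in bifurcating Markov chain models}
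\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate at a point the stationary density of a bifurcating Markov chain on $\RR^d$ from $N$ observations. The bandwidth is selected locally, and the constant in the penalty is read from the jumps of the selected bandwidth. We determine when this calibration is valid for the quadratic risk, and what it costs. For a Lepski-type rule comparing neighbouring kernel estimators, it can be made rate adaptive over anisotropic Sobolev classes if and only if $d\ge2$. In dimension one, no function of the path of selected bandwidths succeeds. When each comparison pools $p\approx\theta\log\log N$ increments, the best use of the path costs exactly an explicit factor $\lambda^*(d,\theta)$ in sample size. This factor is $d/(d-1)$ for $\theta=0$, and it is $1$ only for $\theta=\infty$. In the latter case we obtain a fully data-driven estimator with the exact adaptive minimax constant.
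\end{abstract}

\maketitle

\textbf{Keywords}: Bandwidth selection; Bifurcating Markov chains; Dimension jump; Minimal penalty; Sharp adaptive estimation.

\textbf{Mathematics Subject Classification (2010)}: 62G07, 62G20, 62C20, 60J80, 60F10.

\section{\textsc{Introduction}}

Bifurcating Markov chains (BMC) describe a trait transmitted along a binary genealogy. Guyon \cite{Guyon} developed their limit theory to study cellular aging, and deviation inequalities followed in \cite{BDG}. Their stationary density $\nu$ was estimated with kernels by Doumic \emph{et al.} \cite{DHKR} and with wavelets by Bitseki Penda \emph{et al.} \cite{BHO}. Central limit theorems for the kernel estimator are given in \cite{BD}.

Bitseki Penda and Roche \cite{BR} select an anisotropic bandwidth at each point by the method of Goldenshluger and Lepski \cite{GL}. Their penalty has the form
\[
\kappa\,\frac{\log N}{N\,h_1\cdots h_d},
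\]
and they prove an oracle inequality for the pointwise quadratic risk when $\kappa$ exceeds a constant that depends on the unknown law. To compute the estimator, they follow the selected bandwidth $\widehat h(\kappa)$ as $\kappa$ varies and stop just after the largest jump of its inverse volume. This is a local version of the \emph{dimension jump} of Birg\'e and Massart \cite{BM} and Arlot and Massart \cite{AM}. Their theorem does not cover this step. The aim of the present work is to decide whether a constant can be calibrated in this way at a point.

The existing theory of the jump concerns global losses; see the survey \cite{Arlot}, and its Section 8.5.1 for pairwise comparison rules. For bandwidth selection in $L^2$, Lacour and Massart \cite{LM} prove a phase transition and leave the analysis of the calibrated procedure open; see also \cite{LMR}, and \cite{CDM} for dependent data. This theory relies on the concentration of squared norms with many degrees of freedom. A comparison of two estimators at a point has only one. We know of no earlier result, positive or negative, on the pointwise risk of a rule calibrated by the jump.

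We answer the question for a family of Lepski-type rules whose path $\kappa\mapsto\widehat h(\kappa)$ is monotone. Our lower bounds hold for \emph{every} function of this path, and one explicit algorithm attains them.
\begin{itemize}
\item If only neighbouring estimators are compared, the jump can be made rate adaptive if and only if $d\geq2$ (Theorem \ref{thm:plain}).
\item If each comparison pools $p$ increments and $p/\log\log N\to\theta$, the best function of the path has exactly the optimal adaptive risk of a sample of size $N/\lambda^*(d,\theta)$ (Theorem \ref{thm:price}). The factor is explicit. It equals $d/(d-1)$ for $\theta=0$, and it equals $1$ if and only if $\theta=\infty$.
\end{itemize}
The last case gives a fully data-driven estimator of $\nu(x)$ with the exact adaptive minimax constant. It allows ergodicity rates up to $1/\sqrt2$, where \cite{BR} needs a rate below $1/2$, and it allows sisters to be equal.

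The reason for the factor $d/(d-1)$ is the following. Let $\sigma^2$ be the variance constant. At a point, the jump is located at the maximum of about $(\log N)^d$ squared Gaussian variables, so its typical level is $2d\sigma^2\log\log N$. These variables all stay below $2D\sigma^2\log\log N$ with probability about $\exp(-(\log N)^{d-D})$. This is $N^{-o(1)}$ as soon as $D>d-1$, and the quadratic risk is sensitive to such events. We show that with probability $N^{-o(1)}$ the whole path can imitate that of a less noisy model.

Several ingredients come from earlier work. The logarithmic cost of pointwise adaptation, and the two-point argument behind it, are due to Lepski \cite{Lepski}; see also \cite{BL}. Exact constants on Sobolev classes were found, for white noise or independent data, by Tsybakov \cite{Tsy}, Butucea \cite{But}, and Klemel\"a and Tsybakov \cite{KT}. Our benchmark is the anisotropic form of these constants. Pooling neighbouring coefficients is an idea of Cai and Silverman \cite{CS}. We use the threshold form of the jump, described in \cite{Arlot}. To reach events of polynomially small probability for a BMC, we prove a Gaussian comparison with multiplicative error (Lemma \ref{lem:gauss}). It uses Lindeberg's method with a completion of the conditional variance, as in \cite{Bol}.

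Section \ref{sec:def} recalls the model. Section \ref{sec:est} defines the estimator and states the results, which are proved in Section \ref{sec:proofs}.

\section{Definitions}\label{sec:def}

Let $\GG_t=\{0,1\}^t$, $\TT_n=\bigcup_{t\le n}\GG_t$ and $\TT=\bigcup_t\GG_t$. The root is $\emptyset$, and the daughters of $u$ are $u0$ and $u1$.

\subsection{Bifurcating Markov chain}
Let $\Pp$ be a Markov kernel from $\RR^d$ to $(\RR^d)^2$. A process $(X_u)_{u\in\TT}$ is a BMC with transition $\Pp$ if, given $(X_u)_{u\in\TT_t}$, the pairs $(X_{u0},X_{u1})$, $u\in\GG_t$, are independent with laws $\Pp(X_u,\cdot)$. The law of $X_\emptyset$ is arbitrary.

\subsection{Tagged-branch chain}
Let $\Qq$ be the average of the two marginals of $\Pp$. It is the transition of the trait along a uniformly chosen lineage. We write $\nu$ for its invariant law and for the density of this law. We observe $(X_u)_{u\in\TT_n}$ and estimate $\nu(x)$ at a fixed point $x$.

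\section{Estimation of the stationary distribution $\nu$}\label{sec:est}

\subsection{Definition of the estimator}
Throughout, $n$ is large and
\[
N=|\TT_n|-1,\qquad J=\log N,\qquad \ell=\log J,\qquad \omega=e^{\sqrt J},\qquad \mu=\lceil(\log\ell)^2\rceil .
\]
Given an integer $m\ge1$, let $b_t=\omega e^{t/m}$ for $t\in\NN$, and $b_{-1}=0$. For $k\in\NN^d$ put $|k|=\sum_ik_i$ and
\[
g_k(y)=\prod_{i=1}^d\frac{\sin(b_{k_i}y_i)-\sin(b_{k_i-1}y_i)}{\pi y_i},\qquad
v_k=\prod_{i=1}^d\frac{b_{k_i}-b_{k_i-1}}{\pi},\qquad V_k=\prod_{i=1}^d\frac{b_{k_i}}\pi .
\]
The Fourier transform $\Ff g_k$ is the indicator of the cell $\Xi_k=\{\xi:b_{k_i-1}\le|\xi_i|<b_{k_i}\ \forall i\}$, and $\|g_k\|_2^2=g_k(0)=v_k$. The set $\Kk=\{k:V_k\le N/\omega\}$ has the form $\{|k|\le\bar k\}$. We put $\Kk^*=\Kk\setminus\{0\}$. For $j\in\{0,\dots,\bar k\}^d$, define
\[
\widehat\nu_j=\sum_{k\in\Kk,\ k\le j}\Delta_k,\qquad \Delta_k=\frac1N\sum_{u\in\TT_n\setminus\{\emptyset\}}g_k(x-X_u),
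\]
where $\le$ is the coordinatewise order. For $j\in\Kk$, this is the kernel estimator of $\nu(x)$ with kernel $\prod_i\sin(y_i)/(\pi y_i)$ and bandwidth $h=(1/b_{j_1},\dots,1/b_{j_d})$. The increment $\Delta_k$ is the mixed difference of the $2^d$ estimators with bandwidths neighbouring that of index $k$.

For $s\in(0,\infty)^d$, let
\[
\Lambda(\xi)=\sum_i|\xi_i|^{2s_i},\qquad \|f\|_s^2=(2\pi)^{-d}\int\Lambda\,|\Ff f|^2,\qquad \alpha=\sum_i\frac1{2s_i}.
\]
We consider all $s$ with $\alpha<1$. Let $L>0$ and $A\ge2$.

\begin{assumption}[Transitions]\label{A1}
The kernel $\Qq$ has a density $Q$, and
\[
\Pp(y,dz_0,dz_1)=P(y,z_0,z_1)\,dz_0\,dz_1+P^=(y,z_0)\,dz_0\,\delta_{z_0}(dz_1).
\]
The functions $Q,P,P^=$ take values in $[0,A]$. The function $\tau(z)=\int P^=(y,z)\nu(dy)$ satisfies $|\tau(z)-\tau(x)|\le A|z-x|^{1/A}$.
\end{assumption}

\begin{assumption}[Uniform geometric ergodicity]\label{A2}
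For every bounded $g$, every $y$ and every $t\geq0$, we have $|\Qq^tg(y)-\int g\,d\nu|\le A\|g\|_\infty2^{-t/2}$.
\end{assumption}

\begin{assumption}[Stationary density]\label{A3}
We have $\|\nu\|_s\le L$ and $\nu(x)\ge1/A$.
\end{assumption}

Let $\Mm(s,L,A)$ be the set of laws satisfying these three assumptions. The term $P^=$ allows sisters to be equal, as in symmetric cell division. The variance constant is
\[
\sigma^2=\nu(x)+\tau(x).
\]

\subsection{The benchmark risk}
We shall use the sharp inequality
\begin{equation}\label{eq:sob}
|f(x)|\le C_s\|f\|_2^{1-\alpha}\|f\|_s^\alpha,\qquad
C_s^2=\frac{\Gamma(1-\alpha)\prod_i\Gamma(1+\frac1{2s_i})}{\pi^d\,\alpha^\alpha(1-\alpha)^{1-\alpha}} .
\end{equation}
Indeed, Cauchy--Schwarz gives, for every $t>0$,
\[
f(x)^2\le\Big(\|f\|_2^2+\frac{\|f\|_s^2}t\Big)\frac{t^\alpha}{(2\pi)^d}\int\frac{d\xi}{1+\Lambda}.
\]
The integral equals $2^d\,\Gamma(1-\alpha)\prod_i\Gamma(1+\frac1{2s_i})$, and it remains to minimize over $t$. For $x=0$, equality holds when $\Ff f=1/(1+\Lambda)$.

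Put
\[
\psi_n^2=C_s^2L^{2\alpha}\Big(\frac{2\alpha\sigma^2\log N}N\Big)^{1-\alpha},\qquad
\Rr(\widetilde\nu;s,L,A)=\limsup_{n\to\infty}\sup_{\Mm(s,L,A)}\frac{\EE(\widetilde\nu_n-\nu(x))^2}{\psi_n^2}.
\]

\begin{defi}
An estimator $\widetilde\nu=(\widetilde\nu_n)$ is \emph{rate adaptive} if $\Rr(\widetilde\nu;s,L,A)<\infty$ for all $(s,L,A)$. Its \emph{price} is the infimum of the $\lambda>0$ such that $\Rr(\widetilde\nu;s,L,A)\le\lambda^{1-\alpha}$ for all $(s,L,A)$.
\end{defi}

To first order, paying the price $\lambda$ amounts to dividing the sample size by $\lambda$.

\subsection{Selection rule}
Given an integer $R\ge0$, put $p=(2R+1)^d$. For $k\in\Kk^*$, let
\[
B(k)=\{k'\in\Kk^*:|k'-k|_\infty\le R\},\qquad S_k=N\sum_{k'\in B(k)}\frac{\Delta_{k'}^2}{v_{k'}},\qquad w_k=\log V_k .
\]
For $\kappa$ in the grid $\Gg=J^{-2}\NN$, we select the smallest index $j$ such that
\[
S_k\le\kappa\,w_k\qquad\text{for all }k\in\Kk^*\text{ with }k\not\le j .
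\]
This index $\wj(\kappa)$ is the coordinatewise maximum of $0$ and of the $k$ with $S_k>\kappa w_k$. The corresponding bandwidth $\widehat h(\kappa)$ is nondecreasing in $\kappa$. We study two versions of the rule.
\begin{itemize}
\item The \emph{plain} rule: $m=1$ and $R=0$. We then set $\theta=0$.
\item The \emph{pooled} rule: $m\to\infty$, $m\le\ell^2$, $R=\mu m$, and $p/\ell\to\theta\in[0,\infty]$.
\end{itemize}
Every value of $\theta$ can be obtained by a suitable choice of $m$.

\subsection{Estimation of the constant appearing in the variance}

\begin{defi}
A \emph{reading} is an estimator $\widehat\nu_{j}$ in which $j$ is an arbitrary function, depending on $n$, of the path $(\widehat h(\kappa))_{\kappa\in\Gg}$.
\end{defi}

The largest-jump algorithm of \cite{BR}, run on this path with $\kappa$ rounded to the grid, is a reading. So are the window and threshold variants of \cite{Arlot}, whatever multiple of the jump location they use.

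For $\theta<\infty$, define
\[
I(y)=\frac12\Big(y-\theta-\theta\log\frac y\theta\Big)\quad(y\ge\theta),\qquad I(y)=0\quad(y\le\theta).
\]
For $\theta=0$ this means $I(y)=y_+/2$. Let $q:[0,\infty)\to[\theta,\infty)$ be the inverse of $I$, and set
\[
p^*=\ell\,q(d),\qquad p_*=\ell\,q(d-1),\qquad
\lambda^*=\lambda^*(d,\theta)=\frac{q(d)}{q(d-1)}\in(1,\infty].
\]
In particular $\lambda^*(d,0)=d/(d-1)$. For $\theta=\infty$, set $p^*=p_*=p$ and $\lambda^*=1$. The only case with $p_*=0$ and $\lambda^*=\infty$ is $d=1$, $\theta=0$.

\begin{algo}\label{algo}
Assume $p_*>0$.
\begin{enumerate}
\item[1.] Locate the jump: $\widehat\kappa=\min\{\kappa\in\Gg:\min_i\widehat h_i(\kappa)\ge N^{-1+1/\mu}\}$.
\item[2.] Let $\widetilde\kappa$ be $2J\widehat\kappa/p_*$, rounded up to $\Gg$.
\item[3.] Return $\widehat\nu_{\wj(\widetilde\kappa)}$.
\end{enumerate}
\end{algo}

This is a reading, and it uses no information on the law. Our first result describes the jump.

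\begin{thm}\label{thm:jump}
For both rules and all $\varepsilon,r>0$, the following hold uniformly on $\Mm(s,L,A)$.
\begin{enumerate}
\item[(i)] $J\widehat\kappa/(\sigma^2p^*)\to1$ in probability and in mean.
\item[(ii)] $\PP(J\widehat\kappa<(1-\varepsilon)\sigma^2p_*)\le N^{-r}$ for $n$ large.
\item[(iii)] If $\theta<\infty$ and $p_*>0$, then $\PP(J\widehat\kappa\le(1+\varepsilon)\sigma^2p_*)\ge N^{-o(1)}$.
\end{enumerate}
\end{thm}

The price of the jump is the ratio of these two levels.

\begin{thm}\label{thm:price}
Consider the pooled rule.
\begin{enumerate}
\item[(a)] Every estimator has price at least $1$.
\item[(b)] Every reading has price at least $\lambda^*(d,\theta)$. If $\lambda^*=\infty$, no reading is rate adaptive.
\item[(c)] If $\lambda^*<\infty$, the estimator of Algorithm \ref{algo} has price exactly $\lambda^*(d,\theta)$.
\end{enumerate}
In particular, a reading can attain the exact adaptive constant if and only if $p/\log\log N\to\infty$.
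\end{thm}

\begin{thm}\label{thm:plain}
Consider the plain rule. If $d=1$, no reading is rate adaptive. If $d\ge2$, the estimator of Algorithm \ref{algo} is rate adaptive, and every reading has price at least $d/(d-1)$.
\end{thm}

\begin{rk}
The slope heuristics multiplies the jump location by $2$. The multiplier used here is $2J/p_*$, which tends to infinity. For $\theta=0$ it is $\log N/((d-1)\log\log N)$.
\end{rk}

\begin{rk}
The results are asymptotic and concern the rules defined above. We make no claim about the path of the particular criterion of \cite{BR}, which need not be monotone. The bounds on readings limit the jump heuristics only. They do not apply to direct estimates of the variance, such as that of \cite{BK}. The lower bounds use independent observations only, so Theorems \ref{thm:price} and \ref{thm:plain} also hold for ordinary density estimation.
\end{rk}

\section{Proofs}\label{sec:proofs}

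We take $x=0$. The constants $C,c>0$ may depend on $d,\theta,s,L,A$ and on fixed auxiliary parameters. All estimates are uniform on $\Mm(s,L,A)$ and hold for $n$ large. Put $M=|\Kk|$. We use repeatedly that
\[
m,p\le\ell^C,\qquad M=J^{d+o(1)},\qquad e^{C\mu}=J^{o(1)},\qquad \ell^Ce^{-c\mu}\to0,\qquad J^C\omega^{-c}\to0 .
\]
The functions $e_k=g_k/\sqrt{v_k}$ are orthonormal. Let
\[
a_k=\int e_k\,\nu,\qquad Z_k=\sqrt N\Big(\frac{\Delta_k}{\sqrt{v_k}}-a_k\Big),\qquad \Lambda_k=\inf_{\Xi_k}\Lambda,\qquad \|z\|_U^2=\sum_{k\in U}z_k^2 .
\]
Fourier inversion and Cauchy--Schwarz give
\begin{equation}\label{eq:coef}
\nu(0)=\sum_{k\in\NN^d}\sqrt{v_k}\,a_k,\qquad\sum_k\Lambda_ka_k^2\le L^2 .
\end{equation}
Moreover $S_k=\|\sqrt Na+Z\|_{B(k)}^2$ and $(2m)^{-d}V_k\le v_k\le V_k$.

\subsection{A Gaussian comparison}

\begin{lem}\label{lem:azuma}
For every bounded $F$ and every $r>0$,
\[
\PP\Big(\Big|\frac2N\sum_{u\in\TT_{n-1}}F(X_u)-\int F\,d\nu\Big|>\frac{J^2\|F\|_\infty}{\sqrt N}\Big)\le N^{-r}.
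\]
\end{lem}

\begin{proof}
Let $\bar F=F-\int Fd\nu$. For $t<n$, the sum $\sum_{u\in\GG_t}\bar F(X_u)$ equals
\[
2^t\Qq^t\bar F(X_\emptyset)+\sum_{i<t}\sum_{u\in\GG_i}2^{t-i-1}\big(\Qq^{t-i-1}\bar F(X_{u0})+\Qq^{t-i-1}\bar F(X_{u1})-2\Qq^{t-i}\bar F(X_u)\big).
\]
The first term is at most $A\|F\|_\infty2^{t/2}$ in absolute value. Order the mothers $u$ by generation, then lexicographically. The other terms are then martingale differences. By Assumption \ref{A2}, the squares of their bounds add up to at most $8A^2\|F\|_\infty^2t2^t$. By Azuma's inequality, the absolute value of the sum exceeds $C\|F\|_\infty2^{t/2}J^{3/2}$ with probability at most $2e^{-cJ^2}$. Sum over $t$, and note that $|\TT_{n-1}|=N/2$.
\end{proof}

\begin{lem}\label{lem:gauss}
Let $Z=(Z_k)_{k\in\Kk}$ and $G\sim\mathcal N(0,\sigma^2\mathrm{Id}_M)$. Fix $r>0$ and put $\eta=J^{-r}$. For every Borel set $E\subset\RR^M$, with Euclidean $\eta$-neighbourhood $E^\eta$,
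\[
\PP(Z\in E)\le2\,\PP(G\in E^\eta)+N^{-r},\qquad\PP(G\in E)\le2\,\PP(Z\in E^\eta)+N^{-r}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: reduction to a martingale.} The bound $|\sin by-\sin b'y|\le\min(|b-b'||y|,2)$ gives, for $k\in\Kk$,
\begin{equation}\label{eq:ek}
\|e_k\|_\infty^2\le N/\omega,\qquad\|e_k\|_{4/3}\le C(m/\omega)^{1/4},\qquad\int_{|y|>\omega^{-1/2}}e_k^2\le Cm\,\omega^{-1/2}.
\end{equation}
We have $\nu\le A$, hence $\|\nu\|_2^2\le A$. By Cauchy--Schwarz, $\int|\xi|^\gamma|\Ff\nu|\le C$ for $0<\gamma<(1-\alpha)/2$. So $\nu+\tau$ is H\"older at $0$, and \eqref{eq:ek} yields
\begin{equation}\label{eq:gram}
\int(\nu+\tau)e_ke_l=\sigma^2\mathbf 1_{\{k=l\}}+O(\omega^{-c}).
\end{equation}

Number the mothers $u\in\TT_{n-1}$ from $1$ to $N/2$, in the order used above. The vectors
\[
\zeta_u=N^{-1/2}\big(e_k(X_{u0})+e_k(X_{u1})-2\Qq e_k(X_u)\big)_{k\in\Kk}
\]
are martingale differences. Let $\Gamma_u$ be their conditional covariance matrices, so that $\operatorname{tr}\Gamma_u\le4AM/N$. The functions $Q(y,\cdot)$ and $P(y,\cdot,\cdot)$ have $L^4$ norm at most $A$. By H\"older's inequality and \eqref{eq:ek}, both $\Qq e_k(y)$ and $\iint P(y,\cdot,\cdot)\,e_k\otimes e_l$ are $O(\omega^{-c})$, uniformly in $y$. Hence
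\[
N\,\Gamma_u(k,l)=2\int(Q+P^=)(X_u,z)\,e_k(z)e_l(z)\,dz+O(\omega^{-c}).
\]
The integral is bounded by $2A$. Apply Lemma \ref{lem:azuma} to it and to $\Qq e_k$, and use \eqref{eq:gram}. With $\epsilon=\omega^{-c}$ and $c$ small, we have $|\zeta_u|\le\epsilon$ always. Outside an event of probability $N^{-r-1}$, we also have
\begin{equation}\label{eq:good}
\Big|Z-\sum_u\zeta_u\Big|\le\epsilon,\qquad\Big\|\sum_u\Gamma_u-\sigma^2\mathrm{Id}\Big\|_{\rm op}\le\epsilon .
\end{equation}

\emph{Step 2: smooth functions.} Let $F:\RR^M\to(0,2]$ be smooth. Assume that $|\partial_v^iF|\le\Theta^iF$ for $i\in\{1,3\}$ and all unit vectors $v$, where $\Theta\le J^C$. In particular, $\log F$ is $\Theta$-Lipschitz. We claim that
\begin{equation}\label{eq:smooth}
\EE F(Z)=(1+o(1))\,\EE F(G)+O(N^{-r-1}).
\end{equation}
Let $\Phi(z,\Sigma)=\EE F(z+\Sigma^{1/2}Y)$, with $Y$ standard Gaussian. It satisfies the same derivative bounds in $z$. Replace $\zeta_u$ and $\Gamma_u$ by $0$ from the first time that $\Gamma_1+\dots+\Gamma_u\preceq(\sigma^2+\epsilon)\mathrm{Id}$ fails. This time is predictable, and nothing is changed on the event \eqref{eq:good}. Put
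\[
z_u=\sum_{i\le u}\zeta_i,\qquad\Sigma_u=(\sigma^2+\epsilon)\mathrm{Id}-\sum_{i\le u}\Gamma_i\succeq0,\qquad\Phi_u=\Phi(z_u,\Sigma_u).
\]
Given the past, $\Phi_{u-1}$ is the mean of $\Phi(z_{u-1}+\gamma_u,\Sigma_u)$ with $\gamma_u\sim\mathcal N(0,\Gamma_u)$. The vectors $\gamma_u$ and $\zeta_u$ have the same first two conditional moments. By Taylor's formula,
\begin{align*}
|\EE[\Phi_u\mid\text{past}]-\Phi_{u-1}|
&\le\Theta^3\,\Phi(z_{u-1},\Sigma_u)\,\EE\big[|\zeta_u|^3e^{\Theta|\zeta_u|}+|\gamma_u|^3e^{\Theta|\gamma_u|}\ \big|\ \text{past}\big]\\
&\le C\Theta^3\epsilon\,(M/N)\,\Phi_{u-1}.
\end{align*}
Here we used $\Phi(z_{u-1},\Sigma_u)\le2\Phi_{u-1}$, which follows from the Lipschitz bound and Jensen's inequality. Since $\Theta^3\epsilon M\to0$, we obtain $\EE\Phi_{N/2}=(1+o(1))\Phi_0$.

On the event \eqref{eq:good}, $\Sigma_{N/2}\preceq2\epsilon\,\mathrm{Id}$, so the Lipschitz bound gives $\Phi_{N/2}=(1+o(1))F(Z)$. In the same way, $\Phi_0=(1+o(1))\EE F(G)$. This proves \eqref{eq:smooth}.

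\emph{Step 3: sets.} Let $\varrho=\eta/(2J^{d+1})$ and
\[
F(z)=N^{-r-1}+\PP(z+\varrho Y\in E^{\eta/2}).
\]
Since $\PP(|Y|>J^{d+1})\le N^{-r-1}$, we have $F\ge1$ on $E$ and $F\le2N^{-r-1}$ outside $E^\eta$. With $He_i$ the Hermite polynomials,
\[
\partial_v^iF(z)=\varrho^{-i}\,\EE\big[He_i(v\cdot Y)\mathbf 1_{\{z+\varrho Y\in E^{\eta/2}\}}\big].
\]
Splitting according to whether $|v\cdot Y|\le J$ gives $|\partial_v^iF|\le C(J/\varrho)^iF$ for $i\le3$. So \eqref{eq:smooth} applies, and both inequalities follow.
\end{proof}

Since $|Z_k|\le2N$, the lemma implies, for every $r$,
\begin{equation}\label{eq:Z}
\EE Z_k^2\le C,\qquad\PP\big(\max_{k\in\Kk}|Z_k|>J\big)\le N^{-r}.
\end{equation}

We record three further tools. First, for $\theta<\infty$,
\begin{equation}\label{eq:chi}
\PP(\chi_p^2>y\ell)=J^{-I(y)+o(1)}\qquad\text{uniformly for $y$ in compact subsets of $\RR$}.
\end{equation}
For $\theta>0$ this is Cram\'er's theorem. For $\theta=0$ it follows from Chernoff's bound and the tail of $\chi_1^2$. The uniformity comes from monotonicity.

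Second, we use Harris' inequality \cite{Harris}: decreasing events of independent real variables are positively correlated.

Third, call a block \emph{full} if it has $p$ elements. Let $1\le i\le d$, let $t\in\NN$, and let $C\mu\le u\le(\bar k-t)/m$. Then
\begin{equation}\label{eq:blocks}
\begin{gathered}
\text{there are at least $(cu/\mu)^d$ disjoint full blocks $B(k')$}\\
\text{with $k'_i\ge t$ and $|k'|\le t+um/2$.}
\end{gathered}
\end{equation}
To obtain their centres, add $t$ to the $i$-th coordinate of the points of $(R,um/(2d)]^d\cap\NN^d$ taken with spacing $2R+1$.

\subsection{Proof of Theorem \ref{thm:jump}}
Let $\Cc=\{k\in\Kk:\max_ib_{k_i}>N^{1-1/\mu}\}$. Then $\widehat\kappa$ is $\max_{k\in\Cc}S_k/w_k$, rounded up to $\Gg$. On $\Cc$ we have $w_k=(1+o(1))J$. Since every $s_i>1/2$, \eqref{eq:coef} gives
\[
N\|a\|^2_{B(k)}\le NL^2\big(N^{1-1/\mu}e^{-\mu-1}\big)^{-2\min_is_i}\to0\qquad(k\in\Cc).
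\]
By Lemma \ref{lem:gauss}, it suffices to prove the corresponding tail bounds for $T=\max_{k\in\Cc}\|G\|_{B(k)}^2/\sigma^2$ in place of $J\widehat\kappa/\sigma^2$. For the mean, we also use $S_k\le pN^2$. By \eqref{eq:blocks}, there are at least $(cJ/\mu^2)^d$ disjoint full blocks with centres in $\Cc$.

(ii) Suppose $\theta<\infty$ and $d\ge2$. Then $I((1-\varepsilon)q(d-1))<d-1$. Independence of the disjoint blocks and \eqref{eq:chi} give $\PP(T\le(1-\varepsilon)p_*)\le\exp(-J^{1+c})$.

In the other cases with $p_*>0$, we have $p_*\sim p\ge c\ell$ and $\PP(\chi_p^2\le(1-\varepsilon)p_*)\le e^{-cp}$. The probability is then at most $\exp(-cJ\ell/\mu^2)$, and $\ell/\mu^2\to\infty$.

(i) The union bound and Chernoff's bound give
\[
\EE(T-(1+\varepsilon)p^*)_+\le M\int_{(1+\varepsilon)p^*}^\infty\PP(\chi_p^2>y)\,dy\to0 .
\]
For $\theta<\infty$, the disjoint blocks and \eqref{eq:chi} give $\PP(T\le(1-\varepsilon)p^*)\le\exp(-J^c)$. For $\theta=\infty$, use (ii).

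(iii) We have $I((1+\varepsilon)q(d-1))>d-1$. Harris' inequality, applied to the variables $G_k^2$, gives
\[
\PP(T\le(1+\varepsilon)p_*)\ge\PP(\chi_p^2\le(1+\varepsilon)p_*)^M\ge\exp(-J^{1-c}).\eqno\square
\]

\subsection{Upper bounds}
By Theorem \ref{thm:jump}, the constant $\widetilde\kappa$ of Algorithm \ref{algo} satisfies the hypotheses of the next proposition with $\lambda=\lambda^*$. This gives the upper bounds in Theorems \ref{thm:price} and \ref{thm:plain}.

\begin{prop}\label{prop:up}
Let $\widetilde\kappa$ be a $\Gg$-valued statistic. Assume that $\EE\widetilde\kappa\le2(\lambda+o(1))\sigma^2$, and that $\PP(\widetilde\kappa<2(1-\varepsilon)\sigma^2)\le N^{-r}$ for all $\varepsilon,r>0$ and $n$ large. Then $\EE(\widehat\nu_{\wj(\widetilde\kappa)}-\nu(0))^2$ is $O(\psi_n^2)$ for the plain rule, and it is at most $(\lambda^{1-\alpha}+o(1))\psi_n^2$ for the pooled rule.
\end{prop}

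\begin{proof}
Write $\wj=\wj(\widetilde\kappa)$. Call $k$ \emph{kept} if $k\in\Kk$ and $k\le\wj$, and \emph{discarded} otherwise. By \eqref{eq:coef}, the error is $\mathcal S-\mathcal B$, where
\[
\mathcal S=N^{-1/2}\sum_{k\text{ kept}}\sqrt{v_k}\,Z_k,\qquad\mathcal B=\sum_{k\text{ discarded}}\sqrt{v_k}\,a_k .
\]
Let $\Omega_0=\{\widetilde\kappa\ge2(1-\varepsilon)\sigma^2,\ \max_k|Z_k|\le J\}$. Since $|\widehat\nu_j|\le N$, the complement of $\Omega_0$ contributes $O(N^{-2})$ to the risk.

Let $k_i^*$ be the least $t$ with $b_t\ge(N/J)^{1/(2s_i)}$, and put $j_i^+=k_i^*+2\mu m$. Then $V_{k^*}\asymp(N/J)^\alpha$ and $j^+\in\Kk$. Note that $\psi_n^2\asymp(J/N)^{1-\alpha}$ and that $\sum_{k\le j}\sqrt{v_k}\le(4m)^d\sqrt{V_j}$.

\emph{Stochastic term.} By \eqref{eq:Z},
\[
\EE[\mathcal S^2;\wj\le j^+]\le Cm^{2d}V_{j^+}/N\le J^{-1+o(1)}\psi_n^2 .
\]
Now work on $\Omega_0$, and suppose that $\mathcal O=\{i:\wj_i>j_i^+\}$ is not empty. With $c_0=\min_i1/(2s_i)$,
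\begin{equation}\label{eq:over}
\mathcal S^2\le CJ^2m^{2d}\,V_{\wj}/N\le N^{\alpha-1-c_0+o(1)}\prod_{i\in\mathcal O}b_{\wj_i}.
\end{equation}
For $i\in\mathcal O$, choose $k^i$ with $k^i_i=\wj_i$ and $S_{k^i}>\widetilde\kappa\,w_{k^i}$. On the cells of $B(k^i)$ we have $\Lambda\ge e^\mu N/J$, so $N\|a\|^2_{B(k^i)}=o(J)$. Since $w_{k^i}\ge cJ$, it follows that
\[
\|Z\|^2_{B(k^i)}\ge2(1-2\varepsilon)\sigma^2w_{k^i}.
\]
Take a maximal subfamily of these blocks that are pairwise disjoint, and let $U$ be its union. Each $k^i$ is within sup-distance $2R\le2\mu m$ of a centre of the subfamily. Hence
\[
\sum_{i\in\mathcal O}\log b_{\wj_i}\le\frac{\|Z\|_U^2}{2(1-2\varepsilon)\sigma^2}+C\mu .
\]
There are $J^{O(1)}$ possible sets $U$, each with at most $dp$ elements. By Lemma \ref{lem:gauss} and Chernoff's bound, for $0\le y\le dJ$,
\[
\PP\Big(\Omega_0,\ \sum_{i\in\mathcal O}\log b_{\wj_i}>y\Big)\le N^{o(1)}e^{-(1-3\varepsilon)y}+N^{-d-1}.
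\]
The sum never exceeds $dJ$. So the product in \eqref{eq:over} has expectation at most $N^{3d\varepsilon+o(1)}$ on $\Omega_0$. Choosing $\varepsilon<c_0/(3d)$, we obtain $\EE[\mathcal S^2;\Omega_0]=o(\psi_n^2)$.

\emph{Bias term, cell by cell.} Write $k=k^*+z$, and let $\phi(z)=\max(0,\max_is_iz_i)$. If $k\le k^*$ is discarded, then $k\in\Kk^*$ and $S_k\le\widetilde\kappa J$. Therefore $\sqrt N|a_k|\le\sqrt{\widetilde\kappa J}+|Z_k|$. If $k\not\le k^*$, then \eqref{eq:coef} gives $|a_k|\le C\sqrt{J/N}\,e^{-\phi(z)/m}$. Also $\sqrt{v_k}\le C(N/J)^{\alpha/2}e^{\sum_iz_i/(2m)}$.

Since $\frac12\sum_i(z_i)_+\le\alpha\phi(z)$ and $s_i>1/2$, we have
\[
\frac12\sum_iz_i-\phi(z)\le-\frac{1-\alpha}2|z|_\infty .
\]
Thus, in both cases,
\begin{equation}\label{eq:cell}
\big(\EE[v_ka_k^2;\ k\text{ discarded}]\big)^{1/2}\le C\psi_n\exp\Big(-\frac{(1-\alpha)|z|_\infty}{2m}\Big).
\end{equation}
For the plain rule, $m=1$, and summing \eqref{eq:cell} ends the proof.

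\emph{Bias term, pooled rule.} Let $W=\{k:|k-k^*|_\infty\le R/2\}$. By \eqref{eq:cell}, the cells outside $W$ contribute at most $Cm^de^{-c\mu}\psi_n=o(\psi_n)$ to the $L^2$ norm of $\mathcal B$.

Suppose some $k\in W$ is discarded. Since $W\subset B(k)$ and $w_k=(\alpha+o(1))J$,
\begin{equation}\label{eq:W}
\sqrt N\|a\|_W\le\sqrt{(\alpha+o(1))\widetilde\kappa J}+\|Z\|_W .
\end{equation}
Apply \eqref{eq:sob} to $f=\sum_{k\in W}|a_k|e_k$. On each cell of $W$ we have $\Lambda\le e^{C/m}\Lambda_k$, so $\|f\|_s\le(1+o(1))L$. Hence
\[
\Big(\sum_{k\in W}\sqrt{v_k}|a_k|\Big)^2=f(0)^2\le(1+o(1))\,C_s^2L^{2\alpha}\,\|a\|_W^{2(1-\alpha)}.
\]
The square of the right side of \eqref{eq:W} has expectation at most $(2\lambda\alpha\sigma^2+o(1))J$, because $\EE\|Z\|_W^2\le Cp=o(J)$. Jensen's inequality now gives $\EE\mathcal B^2\le(\lambda^{1-\alpha}+o(1))\psi_n^2$.
\end{proof}

\subsection{Lower bounds}
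We write $\PP_f$ for the model in which the $X_u$ are independent with density $f$. Let $f_\lambda$ be the product of $d$ identical centred Cauchy densities, scaled so that $f_\lambda(0)=\lambda$. For every $s$, the law $\PP_{f_\lambda}$ belongs to some $\Mm(s,L,A)$. Letting $\alpha\to0$, we see that every rate adaptive estimator satisfies
\begin{equation}\label{eq:smoothrisk}
\EE_{f_\lambda}(\widetilde\nu_n-\lambda)^2\le N^{-1+o(1)}\qquad\text{for every }\lambda>0 .
\end{equation}

Fix $s$. Let $\varphi$ be real and even, with $\Ff\varphi\in C_c^\infty$ vanishing near the coordinate hyperplanes, and with
\[
\|\varphi\|_2=1,\qquad\|\varphi\|_s<1,\qquad\varphi(0)>0 .
\]
We can make $\varphi(0)$ arbitrarily close to $C_s$. To do so, rescale the extremal function of \eqref{eq:sob} and approximate its Fourier transform in $L^2((1+\Lambda)d\xi)$.

Fix $L$ such that $\|f_1\|_s\le L(1-\|\varphi\|_s)$. For $\beta>0$, put $\rho_n^2=2\beta\alpha J/N$ and
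\[
\varphi_n(y)=L^\alpha\rho_n^{1-\alpha}\,\varphi\big((L/\rho_n)^{1/s_1}y_1,\dots,(L/\rho_n)^{1/s_d}y_d\big).
\]
Then $\int\varphi_n=0$, $\|\varphi_n\|_2=\rho_n$, $\|\varphi_n\|_s=L\|\varphi\|_s$ and $\sup|\varphi_n/f_1|\to0$. So $\PP_{f_1+\varphi_n}\in\Mm(s,L,A)$ for $n$ large, where $A$ does not depend on $\beta$. In this model, $\sigma^2=1+\varphi_n(0)\to1$ and
\begin{equation}\label{eq:ratio}
\varphi_n(0)^2/\psi_n^2\to(\varphi(0)/C_s)^2\beta^{1-\alpha}.
\end{equation}

\begin{prop}\label{prop:low}
Suppose that, for some $c_0>0$ and all large $n$,
\[
\EE_{f_1+\varphi_n}(\widetilde\nu_n-1-\varphi_n(0))^2\le(1-c_0)\varphi_n(0)^2 .
\]
\begin{enumerate}
\item[(a)] Then $\EE_{f_1}(\widetilde\nu_n-1)^2\ge N^{-1+\alpha(1-\beta)-o(1)}$.
\item[(b)] If $\widetilde\nu$ is a reading of either rule, $\theta<\infty$ and $1<\lambda<\lambda^*$, then
\[
\EE_{f_\lambda}(\widetilde\nu_n-\lambda)^2\ge N^{-1+\alpha(1-\beta/\lambda)-o(1)} .
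\]
\end{enumerate}
\end{prop}

\begin{proof}[End of the proof of Theorems \ref{thm:price} and \ref{thm:plain}]
Suppose the price of $\widetilde\nu$ is less than $\beta$. By \eqref{eq:ratio}, the hypothesis of Proposition \ref{prop:low} holds when $\varphi(0)$ is close enough to $C_s$. If $\beta<1$, part (a) contradicts \eqref{eq:smoothrisk}. This proves Theorem \ref{thm:price}(a), and also (b) when $\theta=\infty$. If $\widetilde\nu$ is a reading, $\theta<\infty$ and $\beta<\lambda^*$, then part (b) with $\max(1,\beta)<\lambda<\lambda^*$ contradicts \eqref{eq:smoothrisk}. This proves the lower bounds on the price of a reading.

Finally, suppose that $\lambda^*=\infty$ and that a reading is rate adaptive. Fix $\varphi$, $L$ and $A$. By \eqref{eq:ratio}, the hypothesis of Proposition \ref{prop:low} holds for $\beta$ large. Part (b) with $\lambda>\max(1,\beta)$ again contradicts \eqref{eq:smoothrisk}.
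\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}(a)]
By Markov's inequality, the event $\{|\widetilde\nu_n-1|\ge c_0\varphi_n(0)/4\}$ has $\PP_{f_1+\varphi_n}$-probability bounded away from $0$. Under this law, the log-likelihood ratio with respect to $\PP_{f_1}$ has variance $O(J)$ and mean
\[
(1+o(1))\,\frac N2\int\frac{\varphi_n^2}{f_1}=(\alpha\beta+o(1))J .
\]
So the event has $\PP_{f_1}$-probability at least $N^{-\alpha\beta-o(1)}$. It remains to note that $\varphi_n(0)^2=N^{\alpha-1+o(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}(b)]
We show that the path is determined by $o(J)$ coordinates, as long as the others remain small. Under $\PP_{f_\lambda}$, we then make these few coordinates behave as under $\PP_{f_1+\varphi_n}$ and keep the others small. Fix $\varepsilon\in(0,\alpha)$.

\emph{Step 1: notation.} For $y\in\RR^{\Kk}$, let $S_k(y)=\|y\|^2_{B(k)}$ and
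\[
H_{i,t}(y)=\max\{S_k(y)/w_k:\ k\in\Kk^*,\ k_i\ge t\},\qquad1\le i\le d,\quad0\le t\le\bar k .
\]
The path is determined by the positions of the $H_{i,t}$, evaluated at $(\sqrt N\Delta_k/\sqrt{v_k})_k$, relative to the grid $\Gg$. So the reading selects an index $j(y)$ that depends only on these positions.

Call $y$ \emph{stable} if $\max_{k\in\Kk^*}|y_k|\le J$ and every $H_{i,t}(y)$ is at distance at least $J^{-r_0}$ from $\Gg$, where $r_0=2d+20$. If $y$ is stable, then $j(\cdot)$ is constant on the ball of radius $J^{-r_0-3}$ around $y$. We use Lemma \ref{lem:gauss} with $r=r_0+4$.

Let $W$ be the set of $k$ such that $\Xi_k$ meets the support of $\Ff\varphi_n$. Then $W\subset\Kk^*$, $|W|\le Cm^d$, and $v_k=N^{\alpha+o(1)}$ on $W$. Put $\bar y_k=\sqrt N\int e_k\varphi_n$. This vector vanishes outside $W$, and $|\bar y|^2\le2\alpha\beta J$.

The Cauchy densities have exponentially decaying Fourier transforms. Their total contribution to the cells $k\ne0$ is therefore $O(e^{-c\omega})$, which is negligible in all that follows.

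\emph{Step 2: the reading must select a small bandwidth.} Let $\bar v(j)=\max\{v_k:k\in\Kk,\ k\le j\}$. Work under $\PP_{f_1+\varphi_n}$. Suppose that the selected index has $\bar v(j)<N^{\alpha-\varepsilon}$ and that $\max_k|Z_k|\le J$. Then no cell of $W$ is kept, and
\[
|\widetilde\nu_n-1|\le N^{(\alpha-\varepsilon-1)/2+o(1)}=o(\varphi_n(0)).
\]
By the hypothesis and \eqref{eq:Z}, the event $\bar v(j)\ge N^{\alpha-\varepsilon}$ has probability at least $c_0/2$.

Let $y=\bar y+G$, with $G\sim\mathcal N(0,\sigma^2\mathrm{Id})$ and $\sigma^2=1+\varphi_n(0)$. Each $S_k(y)$ falls in a given interval of length $l$ with probability at most $C\sqrt l$. A union bound over $k$, and over the at most $pJ^4+1$ relevant points of $\Gg$, shows that $y$ is stable with probability $1-o(1)$. By Lemma \ref{lem:gauss}, the following holds with probability bounded away from $0$:
\begin{equation}\label{eq:G1}
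\begin{gathered}
y\text{ is stable},\qquad\bar v(j(y))\ge N^{\alpha-\varepsilon},\\
\min_k|y_k|\ge J^{-d-2},\qquad\|y\|_W^2\le(2\alpha\beta+\varepsilon)J .
\end{gathered}
\end{equation}

\emph{Step 3: few blocks determine the path.} Since $I$ is convex and nondecreasing and $\lambda>1$, the function
\[
D\mapsto D-I(q(D)/\lambda)=I(q(D))-I(q(D)/\lambda)
\]
is nondecreasing. Its value at $D=d$ is less than $1$, because $\lambda<\lambda^*$ means $q(d)/\lambda>q(d-1)$. By uniform continuity, there are $\delta>0$ and $c_1\in(0,1/6)$ such that
\begin{equation}\label{eq:key}
D-I\big((q(D)-\delta)/\lambda\big)\le1-3c_1\qquad\text{for all }D\in[0,d].
\end{equation}
Fix $\gamma\in(0,1/(2d))$ with $\gamma q(d)\le\delta/4$. For $k\in\Kk^*$, let
\[
u_k=\min\Big(w_k,\frac{\bar k-\max_ik_i}m\Big).
\]
Call $k$ \emph{regular} if $u_k\ge J^\gamma$. For regular $k$, put
\[
D_k=\frac{d\log u_k}\ell\in[d\gamma,d],\qquad t_k=\ell\,(q(D_k)-\delta).
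\]
For the other $k$, put $t_k=-1$.

At most $(d+1)(um+1)^d$ indices satisfy $u_k\le u$. Group the regular indices according to the dyadic size of $u_k$. Then \eqref{eq:chi} and \eqref{eq:key} give
\begin{equation}\label{eq:count}
\sum_{k\in\Kk^*}\PP(\lambda\chi_p^2>t_k)\le J^{1-2c_1}.
\end{equation}
Let $\Ee(y)=\{k\in\Kk^*:S_k(y)>t_k\}$. We have $\sigma^2\le\lambda$, and at most $p|W|$ blocks meet $W$. By \eqref{eq:count} and Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:G2}
|\Ee(y)|\le J^{1-c_1}.
\end{equation}

Now let $k$ be regular and let $1\le i\le d$. Apply \eqref{eq:blocks} with $t=k_i$ and $u=\gamma u_k$. This gives $J^{D_k-o(1)}$ disjoint full blocks $B(k')$ with $k'_i\ge k_i$ and $w_{k'}\le(1+\gamma)w_k$. The variables $S_{k'}(y)$ are independent, and each is stochastically larger than $\sigma^2\chi_p^2$. The continuous function $D-I(q(D)-\delta/4)$ is positive on $[d\gamma,d]$. By \eqref{eq:chi}, one of these variables exceeds $\ell(q(D_k)-\delta/4)$, except with probability $\exp(-J^c)$. By the choice of $\gamma$, with probability $1-o(1)$,
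\begin{equation}\label{eq:G3}
H_{i,k_i}(y)\ge\frac{t_k+\delta\ell/2}{w_k}\qquad\text{for all $i$ and all regular $k$}.
\end{equation}

Suppose that $y$ satisfies \eqref{eq:G3}. Every $k\notin\Ee(y)$ is regular. If moreover $k_i\ge t$, then
\[
\frac{S_k(y)}{w_k}<\frac{t_k+\delta\ell/2}{w_k}\le H_{i,k_i}(y)\le H_{i,t}(y).
\]
So each maximum $H_{i,t}(y)$ is attained in $\Ee(y)$. It follows that $H_{i,t}(y')=H_{i,t}(y)$ for all $i$ and $t$ whenever
\begin{equation}\label{eq:same}
S_k(y')=S_k(y)\ \text{ for }k\in\Ee(y),\qquad S_k(y')\le t_k+\delta\ell/2\ \text{ for }k\notin\Ee(y).
\end{equation}

\emph{Step 4: change of measure on these blocks.} Under \eqref{eq:G2}, the pair $(\Ee(y),j(y))$ takes at most $(M+1)^{J^{1-c_1}}(\bar k+1)^d=N^{o(1)}$ values. So there are a deterministic pair $(\Ee,j^\circ)$ and a compact set $\Yy\subset\RR^\Kk$ with the following properties. We have $\PP(y\in\Yy)\ge N^{-o(1)}$. Every point of $\Yy$ satisfies \eqref{eq:G1}, \eqref{eq:G2} and \eqref{eq:G3}, and it yields the pair $(\Ee,j^\circ)$.

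Choose $k^\circ\in\Kk$ with $k^\circ\le j^\circ$ and $v_{k^\circ}=\bar v(j^\circ)$. Put
\[
U=W\cup\{k^\circ\}\cup\bigcup_{k\in\Ee}B(k),\qquad\text{so that }|U|\le J^{1-c_1+o(1)}.
\]
Let $\Yy_U$ be the projection of $\Yy$ on $\RR^U$, and let $G'\sim\mathcal N(0,\lambda\,\mathrm{Id}_M)$. Since $\sigma^2\le\lambda$ and $\bar y$ vanishes outside $W$, the ratio of the density of $G'_U$ to that of $y_U$, at a point $z$, is at least
\[
(\sigma^2/\lambda)^{|U|/2}\exp\big(-\|z\|_W^2/(2\lambda)\big).
\]
By the last condition in \eqref{eq:G1},
\begin{equation}\label{eq:cost1}
\PP(G'_U\in\Yy_U)\ge N^{-\alpha\beta/\lambda-\varepsilon/2-o(1)} .
\end{equation}

\emph{Step 5: the other coordinates.} Let $\Omega_1$ be the event that both of the following hold.
\begin{itemize}
\item $|G'_k|\le1/J$ for every $k\notin U$ that lies in a block meeting $U$.
\item $S_k(G')\le t_k+\delta\ell/2$ for every $k\notin\Ee$ whose block does not meet $U$.
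\end{itemize}
This event is independent of $G'_U$. It is an intersection of decreasing events of the variables $(G'_k)^2$.

There are at most $(4R+1)^d|U|$ conditions of the first kind, each of probability at least $c/J$. For $k\notin\Ee$ we have $t_k\ge0$, and $p\le C\ell$ because $\theta<\infty$. So a condition of the second kind has probability $\pi_k\ge c^p\ge J^{-C}$. Therefore
\[
-\log\pi_k\le C\ell\,(1-\pi_k)\le C\ell\,\PP(\lambda\chi_p^2>t_k).
\]
Harris' inequality and \eqref{eq:count} give
\begin{equation}\label{eq:cost2}
\PP(\Omega_1)\ge\exp(-J^{1-c_1+o(1)})=N^{-o(1)} .
\end{equation}

Suppose that $\Omega_1$ holds and that $G'_U=y_U$ for some $y\in\Yy$. For $k\in\Ee$, we have $S_k(G')=S_k(y)$. If $k\notin\Ee$ and $B(k)$ meets $U$, then $S_k(G')\le S_k(y)+p/J^2\le t_k+\delta\ell/2$. So \eqref{eq:same} holds with $y'=G'$. The coordinates of $G'$ in $\Kk^*\setminus U$ are $O(\sqrt\ell)$. Hence $G'$ belongs to
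\[
E_0=\{z:\ z\text{ is stable},\ j(z)=j^\circ,\ |z_{k^\circ}|\ge J^{-d-2}\}.
\]

\emph{Step 6: conclusion.} The set $E_0$ and the law of $G'$ are invariant under a change of sign of the coordinate $k^\circ$. So at least half of the mass of $E_0$ lies in
\[
E=\Big\{z\in E_0:\ \Big|\sum_{k\in\Kk,\ k\le j^\circ}\sqrt{v_k}\,z_k\Big|\ge\sqrt{v_{k^\circ}}\,J^{-d-2}\Big\}.
\]
By \eqref{eq:cost1}, \eqref{eq:cost2} and the second inequality of Lemma \ref{lem:gauss},
\[
\PP_{f_\lambda}(Z\in E^\eta)\ge N^{-\alpha\beta/\lambda-\varepsilon/2-o(1)} .
\]
On this event the reading selects $j^\circ$, by stability. Since $v_k\le v_{k^\circ}$ for every kept $k$,
\[
|\widetilde\nu_n-\lambda|\ge\sqrt{v_{k^\circ}/N}\,\big(J^{-d-2}-M\eta\big)-O(e^{-c\omega})\ge N^{(\alpha-\varepsilon-1)/2-o(1)} .
\]
The risk under $\PP_{f_\lambda}$ is therefore at least $N^{-1+\alpha(1-\beta/\lambda)-2\varepsilon}$ for $n$ large. Since $\varepsilon$ is arbitrary, the proof is complete.
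\end{proof}

\end{document}
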